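# Asymptotic optimality of generalized $C_L$ under eigenvalue conditions in regression with heteroskedastic errors

Claude

*Autonomous unpublished manuscript*

Existing optimality theorems for Mallows' $C_L$ and its heteroskedastic version $GC_L$ restrict the singular values of the smoothing matrices. We ask whether a restriction on eigenvalues is enough. For $N$ linear estimators and independent errors whose standardized versions are sub-Gaussian with bounded densities, $GC_L$ satisfies an oracle inequality for the realized loss with a remainder of order $\min\{N^2,\rho\log N/\log\rho\}$. Here $\rho\ge3$ bounds the spectral radii of the products of the smoothing matrices with the normalized error covariance matrix. Singular values play no part, and the order is sharp for every $N$ and $\rho$ once the sample size is at least of order $N\log N$. Asymptotic optimality results are also given under moment conditions. Under heteroskedasticity the eigenvalues of the smoothing matrices alone do not suffice. With discrete errors some restriction on singular values is unavoidable. Optimality for the loss no longer implies optimality for the risk.

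## 1. Introduction

Let $y=\mu+e$ be an $n$-vector of observations. The errors $e_i$ are independent with mean zero and variances $\sigma_i^2>0$. Put $\Omega=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$ and $\bar\sigma^2=\max_i\sigma_i^2$. We must choose one of $N$ estimators $M(h)y$, $h\in\mathscr H_n$, where the matrices $M(h)$ are nonrandom. Write

$$\mathcal L(h)=\|M(h)y-\mu\|^2,\qquad \mathcal L^*=\min_h\mathcal L(h),\qquad \mathcal R(h)=\mathrm E\mathcal L(h).$$

Dependence on $n$ is suppressed. The generalized $C_L$ choice $\hat h_M$ minimizes

$$\|y-M(h)y\|^2+2\operatorname{tr}M(h)\Omega. \tag{1.1}$$

Andrews (1991), extending Li (1987), gives conditions under which $\hat h=\hat h_M$ is asymptotically optimal in two senses:

$$\mathcal L(\hat h)/\mathcal L^*\xrightarrow{p}1, \tag{1.2}$$

$$\mathcal R(\hat h)/\min_h\mathcal R(h)\xrightarrow{p}1. \tag{1.3}$$

His assumption (A.1) is worded as a bound on the largest *eigenvalue* of $M(h)$. The proof, which is Li's, uses it as a bound on the largest *singular value* $\|M(h)\|$, and that is evidently the intended meaning. The two readings agree for symmetric matrices, but in general they are far apart. This paper asks what is true when only eigenvalues are controlled.

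The relevant quantity turns out to be

$$\rho(h)=\text{the spectral radius of }M(h)\Omega/\bar\sigma^2 .$$

It is often bounded for simple algebraic reasons when $\|M(h)\|$ is not.

*Example 1. Weighted least squares:* Let $M(h)=X(X'WX+\Gamma)^{-1}X'W$, where $W$ is positive and diagonal, $\Gamma$ is positive semi-definite, and $X,W,\Gamma$ may all depend on $h$. Then $W^{1/2}M(h)W^{-1/2}$ is a contraction and $W$ commutes with $\Omega$. Hence $\rho(h)\le1$ for all weights and regressors.

*Example 2. Local averaging:* Let $M(h)$ have nonnegative entries and unit row sums, as for nearest-neighbor estimators and kernel estimators with nonnegative weights. Then $\rho(h)\le1$ for every design. If a few observations are neighbors of most of the others, $\|M(h)\|$ can be of order $\sqrt n$.

*Example 3. One-sided filters:* Let $M(h)$ be lower triangular, as for recursive least squares. Then $\rho(h)\le\max_i|M_{ii}(h)|$, whatever the other entries are.

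The earlier bounds for $C_L$ known to us all involve singular values. The closest is Proposition 3.1 of Bellec (2018). For homoskedastic normal errors it gives $\mathcal L(\hat h_M)\le(1+\varepsilon)\mathcal L^*$ plus a remainder of order $\sigma^2\phi^2\log N/\varepsilon$, where $\phi=\max\{1,\frac12\max\|M(h)-M(h')\|\}$. Cauchois, Ali, and Duchi (2021) give risk bounds that grow with $\max_h\|M(h)\|$. For nearest neighbors, Azadkia (2019) controls the singular values through the dimension of the regressors. A hint that eigenvalues may suffice appears in the second-order Stein formula of Bellec and Zhang (2021): for standard normal $x$, the variance of $x'Bx$ is $\mathrm E\|Bx\|^2+\operatorname{tr}B^2$.

These oracle inequalities rely on concentration of quadratic forms about their means. Without a bound on $\|M(h)\|$, the loss need not concentrate. We instead compare the error of the criterion directly with the realized loss. The link between the two is the determinant $\det(I+BB')$ of a rescaled smoothing matrix $B$. Its logarithm bounds the part of the trace that is carried by large singular values, up to a term for large eigenvalues. It also measures how unlikely a small loss is.

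Section 2 gives the results for $GC_L$ and shows that they are sharp. Section 3 treats criteria that do not require knowledge of $\Omega$. Section 4 summarizes the consequences for the examples, section 5 gives extensions, and section 6 contains the proofs.

## 2. Generalized $C_L$

Let $x_i=e_i/\sigma_i$. Each result uses some of the following conditions, in which $K\ge1$ does not depend on $i$ or $n$:

$$\mathrm Ex_i^{4m}\le K\quad\text{for a positive integer }m; \tag{E.1}$$

$$\mathrm E\exp(x_i^2/K)\le2; \tag{E.2}$$

$$x_i\text{ has a density that is bounded by }K. \tag{E.3}$$

No uniform lower bound on the variances is imposed. Define

$$\Psi(N,\rho)=\min\left\{N^2,\ \frac{\rho\log N}{\log\rho}\right\}.$$

**Theorem 2.1.** *Assume (E.2) and (E.3). Let $N\ge2$, and let $\rho\ge3$ satisfy $\rho(h)\le\rho$ for all $h$. For all $\varepsilon,\alpha\in(0,1)$, with probability at least $1-\alpha$,*

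$$\mathcal L(\hat h_M)\le(1+\varepsilon)\mathcal L^*+\frac{C\bar\sigma^2}{\varepsilon}\,\Psi(N/\alpha,\rho),$$

*where $C$ depends only on $K$.*

For bounded $\rho$ the remainder has order $\log N$, as it does for projections. For unrestricted matrices it is still at most of order $N^2$. Neither part of $\Psi$ can be improved.

**Theorem 2.2.** *There is an absolute constant $c>0$ for which the following hold whenever $N\ge2$, $\rho\ge3$, $T\ge0$, and $n\ge2N(1+\log N)$.*

*(a) There is a problem with standard normal errors and $N$ diagonal matrices satisfying $\rho(h)\le\rho$ in which $\mathcal L^*\ge T$ always and, with probability at least $c$,*

$$\mathcal L^*\le T+1\quad\text{and}\quad\mathcal L(\hat h_M)\ge\mathcal L^*+c\,\Psi(N,\rho).$$

*(b) The same conclusion holds with $N^2$ in place of $\Psi(N,\rho)$ in a problem with normal errors of variances $1$ and $3$ in which every eigenvalue of every $M(h)$ is $0$ or $1$.*

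**Corollary 2.1.** *Let $N_n\ge2$, $\rho_n\ge3$, and $T_n\ge0$ be given, with $n\ge2N_n(1+\log N_n)$. Consider all sequences of problems with normal errors, $N_n$ candidates, $\rho(h)\le\rho_n$, and $\mathcal L^*\ge\bar\sigma^2T_n$. Then $GC_L$ satisfies (1.2) in every one of them if and only if $T_n/\Psi(N_n,\rho_n)\to\infty$.*

*Remark.* Under homoskedasticity, $\rho(h)$ is the spectral radius of $M(h)$ itself. Theorem 2.2(b) shows that under heteroskedasticity a bound on the eigenvalues of $M(h)$ is, in the worst case, no better than no assumption.

We next weaken (E.2) to (E.1). In place of Andrews' assumption (A.3), which is a lower bound on the risks, we assume that there are nonrandom $T(h)>0$ such that

$$\mathrm P\big(\mathcal L(h)\ge\bar\sigma^2T(h)\text{ for all }h\big)\to1\quad\text{and}\quad\sum_hT(h)^{-m}\to0. \tag{L}$$

**Theorem 2.3.** *Assume (E.1) and (L). Then $GC_L$ satisfies (1.2) under any one of the following conditions:*

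*(i) (E.3) holds and $\max_h\rho(h)/T(h)\to0$;*

*(ii) (E.3) holds and $\sum_hT(h)^{-1/2}\to0$;*

*(iii) $\max_h\rho(h)=O(1)$ and, for some $0<a<1$, $\max_hT(h)^{-a}\log(2+\|M(h)\|)=O(1)$.*

*Remarks.* (1) Condition (ii) places no restriction on the matrices. Theorem 2.2(a) with $\rho=T=N^2$ shows that convergence to zero cannot be weakened to boundedness in (i) or in (ii).

(2) Under Andrews' assumptions, read in terms of singular values, his eq. (7.1\*) gives (L) with $T(h)=\mathcal R(h)/(2\bar\sigma^2)$. Thus (iii) contains his result for (1.2). When the singular values are unbounded, (L) must be verified for the losses themselves.

Condition (iii) allows discrete errors, and it allows the singular values to grow almost exponentially in the loss. The next result shows that one cannot take $a=1$, and that (E.3) cannot be removed from Theorem 2.1 or from (i) and (ii).

**Theorem 2.4.** *Let the errors equal $\pm1$ with equal probability. For each even $r\ge2$ there is a problem with $n=r+1$ and $N=2$ in which all eigenvalues are $0$ or $1$, $\|M(h)\|\le4^r$, and $\mathcal L^*\ge r$, but $\mathcal L(\hat h_M)\ge\frac{27}{20}\mathcal L^*$ with probability at least $1/2$.*

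## 3. Cross-validation and feasible generalized $C_L$

Cross-validation ($CV$) minimizes $\|y-\tilde M(h)y\|^2$, where the delete-one matrix $\tilde M(h)$ has zero diagonal. As Li and Andrews observe, this is (1.1) for $\tilde M(h)$. Theorems 2.1 and 2.3 therefore hold for $CV$ when $\mathcal L(h)$, $\rho(h)$, and $M(h)$ all refer to the delete-one estimator.

Passing from the delete-one estimator to the full estimator takes further work. We carry this out for the nearest-neighbor estimators of Andrews' Example 4, with no restriction on the design or its dimension. Suppose that

$$M(h)\text{ is as in Example 2, and all its diagonal entries equal }w(h)\le1-\delta_0, \tag{3.1}$$

for a fixed $\delta_0>0$. Generalized cross-validation ($GCV$) minimizes

$$G(h)=\|y-M(h)y\|^2/(1-w(h))^2.$$

Let $\hat h_F$ minimize the feasible $GC_L$ criterion

$$\|y-M(h)y\|^2+2w(h)\min_{h'}G(h'). \tag{3.2}$$

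**Theorem 3.1.** *Assume (E.1) and (3.1), with $N\le n$ and variances bounded away from zero and infinity. If $\mathcal L^*/n\xrightarrow{p}0$ and $\mathcal L^*/n^{1/m}\xrightarrow{p}\infty$, then $\hat h_F$ satisfies (1.2).*

In a fixed dimension, Andrews finds that feasible $GC_L$, $GCV$, and $CV$ are all optimal, in both senses. These equivalences fail when the dimension is unrestricted. Let the $i$th regressor vector be $i$ times the $i$th coordinate vector of $\mathbb R^n$. The neighbors of observation $i$ are then $i$ itself, followed by the remaining observations in the order $1,2,3,\dots$. Let $M(h)$ average the first $h$ neighbors with equal weights, and put $k=\lfloor n^{1/4}\rfloor$.

**Theorem 3.2.** *In this design, the assumptions of Theorem 3.1 hold with $m=3$ in both of the following cases.*

*(a) Let $\mathscr H_n=\{2,3,k\}$, $\mu=0$, and $e_i=\pm1$ with equal probability. With probability at least $\frac12-o(1)$, both $CV$ and $GCV$ select an estimator with $\mathcal L(\hat h)\ge n/10$.*

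*(b) Let $\mathscr H_n=\{k,4k\}$, with standard normal errors. There are two sequences of mean vectors such that no selection rule satisfies (1.3) under both.*

## 4. Summary of results for Examples 1–3

In Examples 1 and 2, and in Example 3 with bounded diagonal entries, $\rho(h)$ is bounded. Under (E.2) and (E.3), $GC_L$ then has a remainder of order $\bar\sigma^2\log N$, uniformly over weights and designs. Under (E.1), (E.3), and (L), it satisfies (1.2).

In Example 2 we have $\|M(h)\|\le\sqrt n$. Hence (E.3) can be dropped from the last statement if $\min_hT(h)\ge(\log n)^{1+\eta}$ for some $\eta>0$. For nearest neighbors, under the assumptions of Theorem 3.1, (3.2) is optimal for the loss in every design, while $CV$ and $GCV$ can be inconsistent.

## 5. Extensions

First, suppose $e=Ax$ for a square matrix $A$, where $x$ has independent standardized components, so that $\Omega=AA'$. Let the loss be $f'Wf$, where $f=M(h)y-\mu$ and $W$ is positive semi-definite. Use the criterion

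$$(y-M(h)y)'W(y-M(h)y)+2\operatorname{tr}WM(h)\Omega.$$

Theorem 2.1 and Theorem 2.3(i)–(ii) continue to hold, with $\bar\sigma^2=\|A'WA\|>0$ and with $\rho(h)$ the spectral radius of $WM(h)\Omega/\bar\sigma^2$. Indeed, (6.5) below follows as before on taking $u=\theta A'Wf/\bar\sigma^2$, because $\|A'Wf\|^2\le\bar\sigma^2f'Wf$. For errors of this form, this gives versions of the two extensions of $GC_L$ conjectured in section 6 of Andrews (1991).

Second, in the original model one can apply Proposition 6.1 to the difference of two estimators, whose squared norm is at most $2\mathcal L(h)+2\mathcal L(h')$, and take a union bound over pairs. This gives Theorem 2.1 with $\Psi((N/\alpha)^2,\rho)$, where $\rho\ge3$ now bounds the spectral radii of $(M(h)-M(h'))\Omega/\bar\sigma^2$. In particular, Bellec's factor $\phi^2$ can always be reduced to a multiple of $\phi/\log(2+\phi)$.

## 6. Proofs

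Below, $C$ denotes constants that depend only on $K$ and $m$, and $\|\cdot\|_F$ is the Frobenius norm. Singular values $s_j$ and eigenvalues $\lambda_j$ are listed in order of decreasing modulus. We use the following published results.

- *Weyl (1949).* For every square matrix $X$, $\prod_{j\le r}|\lambda_j|\le\prod_{j\le r}s_j$ for all $r$. Consequently $|\det(I+X)|\le\prod_j(1+s_j)$.
- *Whittle (1960, Theorem 2).* Under (E.1), $\mathrm E|x'Jx-\operatorname{tr}J|^{2m}\le C\|J\|_F^{2m}$ for every matrix $J$.
- *Hanson–Wright inequality (Rudelson and Vershynin, 2013).* Under (E.2), $\mathrm P(|x'Jx-\operatorname{tr}J|>v)\le2\exp(-C^{-1}\min\{v^2/\|J\|_F^2,\ v/\|J\|\})$.
- *Rudelson and Vershynin (2015, Theorem 1.1).* Under (E.3), the orthogonal projection of $x$ on any $r$-dimensional subspace has a density bounded by $K_1^r$, where $K_1$ is an absolute multiple of $K$.
- *Gross (1975).* For a standard normal vector and a Lipschitz function $g$ of it, $\operatorname{Ent}(g^2)\le2\mathrm E\|\nabla g\|^2$.

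The following self-normalized inequality underlies all of our upper bounds. Let $\delta(t)=t^{-m}$ under (E.1), and $\delta(t)=e^{-t}$ under (E.2).

**Proposition 6.1.** *Assume (E.1) or (E.2). Let $B$ be a real $n\times n$ matrix and $b\in\mathbb R^n$. Put $u=Bx-b$ and $Z=\|u\|^2$. For all $t\ge1$,*

$$\mathrm P\big(|x'u-\operatorname{tr}B|>C(Z+t)\big)\le\delta(t)+p(t),$$

*where one may take*

*(a) $p(t)=\min\{t^{-1/2},\rho^{-t/\rho}\}$, if (E.3) holds and $\rho\ge3$ bounds the spectral radius of $B$;*

*(b) $p(t)=e^{-t/\ell}$ with $\ell=1+\log(1+\|B\|^2)$, if the spectral radius of $B$ is at most $1$.*

The proof uses four lemmas. In them, $s_j$ and $\lambda_j$ refer to $B$, and

$$d=\sum_j\frac{s_j^2}{1+s_j^2},\qquad D=\sum_j\log(1+s_j^2),\qquad S=\sum_{|\lambda_j|>1}|\lambda_j|,\qquad B_0=(I+BB')^{-1}B.$$

Note that $d\le D$. The singular values of $B_0$ are $s_j/(1+s_j^2)$, so $\|B_0\|\le\frac12$ and $\|B_0\|_F^2\le d$. Those of $B-B_0$ are $s_j^3/(1+s_j^2)$.

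The first lemma is deterministic. It uses the method of perturbation determinants from the theory of non-selfadjoint operators [see Gohberg and Krein (1969)].

**Lemma 6.1.** $|\operatorname{tr}B-\operatorname{tr}B_0|\le2D+S$.

*Proof.* For complex $z$ with $|z|=1$, define

$$g(z)=\log|\det(I+zB)|-\log|\det(I+zB_0)|=\log\big|\det\big(I+z(I+zB_0)^{-1}(B-B_0)\big)\big|.$$

The $j$th singular value of $(I+zB_0)^{-1}(B-B_0)$ is at most $2s_j^3/(1+s_j^2)\le s_j^2$. Hence $g\le D$.

Let $\int$ denote the average over the unit circle. By the power series of the logarithm, $\int\log|1+z\lambda|=\log\max\{1,|\lambda|\}$. Similarly, $2\int\bar z\log|1+z\lambda|$ equals $\lambda$ if $|\lambda|\le1$ and $1/\bar\lambda$ if $|\lambda|>1$. The eigenvalues of $B_0$ lie in the unit disc. Thus $\int g\ge0$, and

$$2\int\bar zg=\operatorname{tr}B-\operatorname{tr}B_0-\sum_{|\lambda_j|>1}(\lambda_j-1/\bar\lambda_j).$$

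The last sum has modulus at most $S$. Since $D-g\ge0$, we also have $|\int\bar zg|=|\int\bar z(D-g)|\le\int(D-g)\le D$. □

**Lemma 6.2.** *For $t\ge1$, the inequality $|x'u-\operatorname{tr}B_0|\le Z+3D+7t$ fails with probability at most $Ct^{-m}$ under (E.1), and at most $4e^{-t/C}$ under (E.2).*

*Proof.* Let $\Pi=I-(I+BB')^{-1}$ and $b_0=(I-\Pi)b$. Then $(I-\Pi)u=B_0x-b_0$, so

$$x'u-\operatorname{tr}B_0=x'\Pi u+(x'B_0x-\operatorname{tr}B_0)-x'b_0,\qquad\|b_0\|\le\sqrt Z+\|B_0x\|.$$

Let $\nu$ be a unit vector with $b_0=\|b_0\|\nu$. Then

$$|x'\Pi u|\le\tfrac12\|\Pi x\|^2+\tfrac12Z,\qquad|x'b_0|\le(\nu'x)^2+\tfrac12Z+\tfrac12\|B_0x\|^2.$$

With $Q=\frac12\Pi^2+\frac12B_0'B_0+\nu\nu'$, this gives

$$|x'u-\operatorname{tr}B_0|\le Z+x'Qx+|x'B_0x-\operatorname{tr}B_0|.$$

We have $\operatorname{tr}Q=d/2+1$. For both $J=Q$ and $J=B_0$, we have $\|J\|\le2$ and $\|J\|_F^2\le d+2$. By Whittle's inequality or the Hanson–Wright inequality, $|x'Jx-\operatorname{tr}J|\le d+2+t$ for both, except with the stated probability. The claim follows from $d\le D$. □

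The next lemma shows that $D$ cannot be much larger than $Z$. Its first step combines the characteristic function method of Esseen with the argument of Herbst.

**Lemma 6.3.** *Assume (E.1) or (E.2). For $t>0$, $\mathrm P(D>C(Z+t))\le e^{-t/\ell}$. If (E.3) also holds, the bound can be replaced by $e^{-t}$.*

*Proof.* We first show that

$$\mathrm Ee^{-Z}\le e^{-d/C}. \tag{6.1}$$

Let $H=(I+BB')^{-1/2}B$, so that $\|H\|\le1$ and $\|H\|_F^2=d$. Let $\tilde x$ be an independent copy of $x$, with corresponding value $\tilde Z$, and let $\gamma$ be an independent standard normal vector. Since $Z+\tilde Z\ge\frac12\|H(x-\tilde x)\|^2$,

$$(\mathrm Ee^{-Z})^2\le\mathrm E\exp\big(\mathrm i\gamma'H(x-\tilde x)\big)=\mathrm E\prod_j\psi_j\big((H'\gamma)_j\big),$$

where $\psi_j(s)=|\mathrm Ee^{\mathrm isx_j}|^2\in[0,1]$.

Let $K_4$ bound the fourth moments of the $x_j$, and put $s_0=K_4^{-1/2}$. For $|s|\le s_0$,

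$$\psi_j(s)=\mathrm E\cos s(x_j-\tilde x_j)\le1-s^2+K_4s^4/3\le1-s^2/2.$$

Therefore $\psi_j\le\exp(-\chi^2/2)$ everywhere, where $\chi(s)=\min\{|s|,(s_0-|s|)_+\}$. It follows that $(\mathrm Ee^{-Z})^2\le\mathrm Ee^{-F/2}$, where $F=\sum_j\chi((H'\gamma)_j)^2$.

The variances of the $(H'\gamma)_j$ are at most one and sum to $d$. Hence $\mathrm EF\ge d\,\mathrm E[\gamma_1^2;|\gamma_1|\le s_0/2]$. Also $\sqrt F$ is 1-Lipschitz in $\gamma$, so $\|\nabla F\|^2\le4F$. Put $\Lambda(v)=\log\mathrm Ee^{-vF}$. Gross's inequality for $e^{-vF/2}$ gives $v\Lambda'-\Lambda\le-2v^2\Lambda'$, that is, $(\Lambda/v)'\le-2\Lambda'$. Integrating over $(0,\frac12]$ yields $4\Lambda(\frac12)\le-\mathrm EF$. This proves (6.1).

By (6.1) and Markov's inequality, $\mathrm P(d>C(Z+t))\le e^{-t}$. Apply this to $B/\sqrt\ell$, $b/\sqrt\ell$, and $t/\ell$. The first claim follows because

$$\log(1+s_j^2)\le\min\{s_j^2,\ell\}\le2\ell\,\frac{s_j^2/\ell}{1+s_j^2/\ell}.$$

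Now assume (E.3). If $v_j$ are the right singular vectors of $B$, there are constants $\beta_j$ such that, for every $r$,

$$Z\ge\sum_{j\le r}(s_jv_j'x-\beta_j)^2. \tag{6.2}$$

Let $r$ be the number of singular values that are at least $s_*=\max\{2,\pi K_1^2\}$. The density bound gives

$$\mathrm Ee^{-Z}\le\prod_{j\le r}\frac{K_1\sqrt\pi}{s_j}\le\prod_{j\le r}s_j^{-1/2}\le\prod_{j\le r}(1+s_j^2)^{-1/6}.$$

The remaining singular values contribute at most $(1+s_*^2)d$ to $D$. Together with (6.1), this shows that $\mathrm Ee^{-Z}\le e^{-D/C}$. Markov's inequality completes the proof. □

**Lemma 6.4.** *Assume (E.3), and let $\rho\ge3$ bound the spectral radius of $B$. For $t\ge1$, $\mathrm P(S>C(Z+t))\le\min\{t^{-1/2},\rho^{-t/\rho}\}$.*

*Proof.* Take $C\ge8$. The event is empty unless $S>8t$, and it implies $Z\le S/C$. It therefore suffices to show that, when $S>0$,

$$\mathrm P(Z\le S/C)\le\min\{S^{-1/2},\rho^{-S/(8\rho)}\}. \tag{6.3}$$

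Let $q$ be the number of eigenvalues outside the unit disc, so that $q\le S$. The unit ball of $\mathbb R^r$ has volume at most $(2\pi e/r)^{r/2}$. By (6.2), the density bound, and Weyl's inequality, for every $r\le q$,

$$\mathrm P(Z\le S/C)\le\left(\frac{2\pi eK_1^2S}{Cr}\right)^{r/2}\prod_{j\le r}s_j^{-1}\le\left(\frac{2\pi eK_1^2S}{Cr|\lambda_r|^2}\right)^{r/2}. \tag{6.4}$$

Choose $r$ to be the largest $j\le q$ for which $|\lambda_j|\ge S/(8j^{3/4}q^{1/4})$. Since $\sum_{j\le q}j^{-3/4}\le4q^{1/4}$, the indices that violate this inequality contribute at most $S/2$ to $S$. Thus $r$ exists and $\sum_{j\le r}|\lambda_j|\ge S/2$. Consequently,

$$S/(2\rho)\le r\le S\quad\text{and}\quad r|\lambda_r|^2\ge S^{3/2}/(64\sqrt r).$$

For $C$ large, (6.4) is therefore at most $(r/(eS))^{r/4}$. This expression is decreasing in $r$ on $(0,S]$. Evaluating it at $S/(2\rho)$ gives the second bound in (6.3). If $r\ge2$, evaluating it at $2$ gives the first. If $r=1$, then $|\lambda_1|\ge S/2$, and the first bound follows directly from (6.4). □

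*Proof of Proposition 6.1.* By Lemmas 6.1 and 6.2,

$$|x'u-\operatorname{tr}B|\le Z+5D+S+7t,$$

except with the probability stated in Lemma 6.2. In case (a), bound $D$ by the second claim of Lemma 6.3 and $S$ by Lemma 6.4. In case (b), $S=0$ and the first claim of Lemma 6.3 applies. Replacing $t$ by a sufficiently large multiple of $t$ reduces all terms other than $p(t)$ to a total of at most $\delta(t)$. □

From now on, rescale so that $\bar\sigma=1$ in the proofs of upper bounds. Define

$$f(h)=M(h)y-\mu,\qquad\xi(h)=e'f(h)-\operatorname{tr}M(h)\Omega.$$

The criterion (1.1) equals $\|e\|^2+\mathcal L(h)-2\xi(h)$.

For $0<\theta\le1$, apply Proposition 6.1 with $u=\theta\Omega^{1/2}f(h)$ and $B=\theta\Omega^{1/2}M(h)\Omega^{1/2}$. Then $B$ has spectral radius $\theta\rho(h)$, and $\|B\|\le\|M(h)\|$. Also $Z\le\theta^2\mathcal L(h)$ and $x'u-\operatorname{tr}B=\theta\xi(h)$. Hence, with $C\ge1$,

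$$\mathrm P\big(|\xi(h)|>C\theta\mathcal L(h)+Ct/\theta\big)\le\delta(t)+p(t). \tag{6.5}$$

*Proof of Theorem 2.1.* In case (a) of the proposition, $\delta(t)=e^{-t}\le p(t)$. Take $\theta=\varepsilon/(6C)$ and $t=\Psi(2N/\alpha,\rho)\ge1$. Then $2Np(t)\le\alpha$. So, with probability at least $1-\alpha$, none of the $N$ events in (6.5) occurs. Comparing the criterion at $\hat h_M$ with its value at a minimizer of $\mathcal L$ gives

$$(1-\varepsilon/3)\mathcal L(\hat h_M)\le(1+\varepsilon/3)\mathcal L^*+24C^2t/\varepsilon.$$

Finally, $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$ and $t\le4\Psi(N/\alpha,\rho)$. □

*Proof of Theorem 2.2.* A coordinate with mean $\sqrt T$ that every candidate estimates by zero adds $T$ to all losses and does not affect the selection. We may therefore take $T=0$. Unused coordinates have mean zero and are estimated by zero.

(a) If $N^2\le\rho$, let $\lambda=N^2$ and $r=1$. Otherwise, let $\lambda=\rho$ and $r=\max\{1,\lfloor2\log N/\log(7\rho)\rfloor\}$. In both cases,

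$$3\le\lambda\le\rho,\qquad\lambda r\ge\Psi(N,\rho)/3,\qquad(7\lambda)^{r/2}\le\sqrt7N.$$

Use one observation $y_0=\sqrt{\lambda r}+e_0$, together with $N-1$ disjoint blocks of $r$ observations with mean zero. Candidate $0$ keeps $y_0$. Candidate $h\ge1$ multiplies block $h$ by $-\lambda$. Each candidate estimates all other coordinates by zero.

Then $\mathcal L(0)=e_0^2$, and $\mathcal L(h)\ge\lambda r$ for $h\ge1$. If $e_{(h)}$ denotes the errors in block $h$, the criterion at $h$ minus the criterion at $0$ is

$$y_0^2-2+\Delta_h,\qquad\text{where}\quad\Delta_h=(\lambda^2+2\lambda)\|e_{(h)}\|^2-2\lambda r.$$

Suppose $e_0\in[-1,0]$, so that $y_0^2\le\lambda r$, and suppose $\Delta_h\le-\lambda r$ for some $h$. Then candidate $0$ is not selected, $\mathcal L^*\le1$, and the excess loss is at least $\lambda r-1\ge2\lambda r/3$.

We have $\Delta_h\le-\lambda r$ whenever every error in block $h$ is at most $(3\lambda)^{-1/2}$ in absolute value. This has probability at least $(7\lambda)^{-r/2}\ge1/(\sqrt7N)$. The $N-1$ blocks and $e_0$ are independent, so the claim follows.

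(b) Put $\lambda=N^2$ and keep $y_0=\sqrt\lambda+e_0$. Let each block consist of two observations with variances $1$ and $3$. Candidate $h$ applies the nilpotent matrix $\lambda v_+v_-'$ to block $h$, where $v_\pm=(1,\pm1)'/\sqrt2$. Its penalty is $-2\lambda$, so now

$$\Delta_h=\lambda^2(v_-'e_{(h)})^2-2\lambda(v_+'e_{(h)})(v_-'e_{(h)})-2\lambda.$$

With probability at least an absolute multiple of $1/N$, the first error in the block lies in $[-\frac12,\frac12]$ and the second is within $1/(2N)$ of it. In that case $\Delta_h\le N^2/4+N-2N^2\le-\lambda$. Conclude as in (a). □

*Proof of Corollary 2.1.* For fixed $\alpha$, $\Psi(N/\alpha,\rho)/\Psi(N,\rho)$ is bounded uniformly in $N$ and $\rho$. Sufficiency thus follows from Theorem 2.1. Since $\Psi>1$, necessity follows from Theorem 2.2(a) along a subsequence on which $T_n/\Psi(N_n,\rho_n)$ is bounded. □

*Proof of Theorem 2.3.* Fix a small $\theta$ and take $t=\theta^2T(h)$ in (6.5). This is at least one for large $n$, since $\min_hT(h)\to\infty$. By (L), $\sum_h\delta(t)\to0$. We check that $\sum_hp(t)\to0$ as well.

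Under (ii), this follows from $p(t)\le t^{-1/2}$.

Under (i), take $\rho=\max\{3,\rho(h)\}$, so that $T(h)/\rho\to\infty$ uniformly in $h$. The quantity $T(h)\log\rho/\rho$ is at least $\frac12(T(h)/\rho)\log T(h)$ if $\rho\ge T(h)^{1/2}$, and at least $T(h)^{1/2}$ otherwise. Hence $p(t)\le T(h)^{-m}$ for all $h$ when $n$ is large.

Under (iii), choose $\theta$ so that $\theta\rho(h)\le1$ for all $h$ and large $n$, and use case (b) of the proposition. Since $\ell=O(T(h)^a)$, again $p(t)\le T(h)^{-m}$ for large $n$.

With probability tending to one, therefore, $|\xi(h)|\le2C\theta\mathcal L(h)$ for all $h$. As $\theta$ can be arbitrarily small, (1.2) follows. □

*Proof of Theorem 2.4.* Let $P$ be the $r\times r$ shift, $Pz=(z_2,\dots,z_r,0)'$, and put $J=(I-4P)^{-1}$. All eigenvalues of $J$ equal $1$, and $\|J\|\le4^r$. Let $v'$ be its first row.

If $v'g=0$, then $z=Jg$ has $z_1=0$, so $\|Pz\|=\|z\|$. Thus $\|g\|=\|z-4Pz\|\ge3\|Jg\|$. Choose an orthogonal matrix $U$ such that $U'v$ is proportional to $(1,-1,0,\dots,0)'$.

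Let the first $r$ means be zero. On these coordinates, candidate 1 applies $U'JU$ and candidate 2 projects on the first $r/2$ coordinates. The last mean is $\sqrt r$, and both candidates estimate it by zero.

On the event $e_1=e_2$, the fitted vector of candidate 1 has norm at most $\sqrt r/3$. Hence $\mathcal L(1)\le10r/9$, whereas $\mathcal L(2)=3r/2$. Apart from a common term, the criterion is at least $2r$ for candidate 1 and equals $3r/2$ for candidate 2. So candidate 2 is selected. □

*Proof of Theorem 3.1.* We use Li's nil-trace matrix $\bar M=(M-wI)/(1-w)$, with $h$ suppressed. It is nonnegative, with unit row sums and zero diagonal. Hence $\bar M\Omega$ has spectral radius at most one, and $\|\bar M\|\le\sqrt n$. Put $\bar f=\bar My-\mu$, $\bar{\mathcal L}=\|\bar f\|^2$, and $\bar\xi=e'\bar f$.

Choose nonrandom $t_n$ with $t_n/n^{1/m}\to\infty$ and $\mathcal L^*/t_n\xrightarrow{p}\infty$. Fix $0<\eta\le\min\{\delta_0^2,\frac12\}$. Apply (6.5) to $\bar M$ with $C\theta=\eta$ and $t=t_n$, using case (b) of the proposition. With probability tending to one,

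$$|\bar\xi(h)|\le\eta\big(\bar{\mathcal L}(h)+\mathcal L^*\big)\quad\text{for all }h. \tag{6.6}$$

Since $f=we+(1-w)\bar f$, we have

$$\mathcal L=w^2\|e\|^2+(1-w)^2\bar{\mathcal L}+2w(1-w)\bar\xi.$$

On the event (6.6), this implies

$$w^2\|e\|^2+\tfrac12\delta_0^2\bar{\mathcal L}\le\tfrac32\mathcal L. \tag{6.7}$$

Next, $G=\|y-\bar My\|^2=\|e\|^2+\bar{\mathcal L}-2\bar\xi$. By (6.6), $G(h)\ge\|e\|^2-\mathcal L^*$ for all $h$. By (6.6) and (6.7), $G\le\|e\|^2+7\mathcal L^*/\delta_0^2$ at a minimizer of $\mathcal L$. The criterion (3.2) equals

$$\|e\|^2+\mathcal L-2(1-w)\bar\xi+2w\big(\min G-\|e\|^2\big).$$

In absolute value, the third term is at most $8\eta\mathcal L/\delta_0^2$. By (6.7), the fourth is at most a constant times

$$\mathcal L^*\sqrt{\mathcal L}/\|e\|\le\mathcal L\sqrt{\mathcal L^*}/\|e\|.$$

Now $\|e\|^2/n$ is bounded away from zero in probability, and $\mathcal L^*/n\xrightarrow{p}0$. Since $\eta$ can be arbitrarily small, the criterion is $\|e\|^2+\mathcal L(h)(1+o_p(1))$ uniformly in $h$. □

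*Proof of Theorem 3.2.* In both cases we take $\mu_i=0$ for $i>4k$. For such $i$, the estimation error is $e_i/h$ plus a term that does not depend on $i$. With probability tending to one, therefore, $\mathcal L^*\ge n/(32k^2)$, which has order $n^{1/2}$. In both cases $\mathcal R(k)=O(n/k)$. This verifies the conditions on $\mathcal L^*$ in Theorem 3.1.

(a) Let $V(j)$ be the sum of squared errors when each observation is predicted by the average of its $j$ nearest other observations. Then $CV$ minimizes $V(h)$ and $GCV$ minimizes $V(h-1)$. With $\bar e_j=j^{-1}\sum_{i\le j}e_i$,

$$V(j)=n+n\bar e_j^2-2\bar e_j\sum_{i\le n}e_i+O(j).$$

For $j\in\{1,3\}$ we have $|\bar e_j|\ge\frac13$. For $j\in\{k-1,k\}$, the central limit theorem shows that $n\bar e_j^2$ has exact order $n^{3/4}$ in probability. Thus $V(j)-n\xrightarrow{p}\infty$ for all four of these values.

On the event $e_1=-e_2$, however, $V(2)=n+O(1)$. On this event, up to a set of vanishing probability, $CV$ selects $2$ and $GCV$ selects $3$. Moreover, $\mathcal L(2)/n\to\frac12$ and $\mathcal L(3)/n\to\frac19$ there, in probability.

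(b) Under $\mu=0$, $\mathcal R(k)=n/k$ and $\mathcal R(4k)=n/(4k)$. For the second sequence, let $\mu_i=2/\sqrt k$ for $k<i\le4k$, and $\mu_i=0$ otherwise. Then

$$\mathcal R(k)\sim n/k\quad\text{and}\quad\mathcal R(4k)\sim n/(4k)+9n/(4k).$$

A rule that satisfied (1.3) under both sequences would distinguish them with error probabilities tending to zero. This is impossible, because the errors are standard normal and the squared distance between the two mean vectors is $12$. □
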